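# The Node Threshold $d+1$ in Backward Quadrature for Parametric Parabolic PDEs with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward quadrature learning (BQL) method of Han, Ji and Qi solves parametric semilinear parabolic PDEs in dimension $d$ by replacing each of $N$ Brownian increments with $M$ nodes. Their mean-square bound $O(1/N)$ assumes $M\ge cN^2$. We show that the threshold for this recursion is exactly $M=d+1$. Our setting is Lipschitz data, with continuation surrogates that are Lipschitz and uniformly accurate to $O(N^{-3/2})$. Specifically, the vertices of a regular simplex, reflected at every step, give the solution with error $O((1+|x|)N^{-1/2})$, uniformly in the parameter. The diffusion may degenerate, the generator need not be convex, and no logarithm is lost. Furthermore, the mean-square error of the component $Z$ is $O(1/N)$ if the diffusion is uniformly elliptic. In the degenerate case the same holds when the evaluation point is perturbed by noise of size $N^{-1/2}$. Finally, three examples show that no choice of $d$ nodes converges in general, that no number of nodes improves the order, and that separate rules for $Y$ and $Z$ can produce an error of size $e^{c\sqrt N}$.

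## 1 Introduction

### 1.1 Problem setting and earlier results

A solver for a parametric PDE is built once and queried many times. In backward quadrature, the cost of a query is proportional to the number of nodes. We determine how small this number can be for the equations

$$
\partial_tu^p+\mu_p\cdot Du^p+\tfrac12\operatorname{Tr}(\sigma_p\sigma_p^\top D^2u^p)+f_p(t,x,u^p,\sigma_p^\top Du^p)=0,\qquad u^p(T,\cdot)=g_p, \tag{1.1}
$$

on $[0,T)\times\mathbb R^d$. Here $p\in\mathcal P$ is the parameter and $\sigma_p$ is a $d\times d$ matrix.

Equation (1.1) is represented by a backward stochastic differential equation (BSDE) [3]. For Lipschitz data, its Euler discretization with step $h=T/N$ has mean-square error $O(h)$ [4, 5]. Building on [2], Han, Ji and Qi [1] replace the Gaussian expectations in this discretization by averages over trained nodes, with one set for $Y$ and another for $Z$. They compare each set with a Monte Carlo rule and obtain a quadrature error of order $N/M$. Their convergence theorem therefore requires $M\ge cN^2$.

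Rules with a fixed number of nodes have a longer history. The simplex rule goes back to Stroud [6], and He [7] used it for multinomial trees. Convergence of random walk schemes for BSDEs was proved in [8]. In dimension one, Geiss, Labart and Luoto [9] obtained the strong rate $h^{1/4}$ for smooth nondegenerate coefficients. Briand, Geiss, Geiss and Labart [10] obtained the Wasserstein rate $h^{1/2}$ for Lipschitz data when the forward process is a scalar Brownian motion. Tanaka [11] treats a multidimensional Brownian forward process and smooth solutions, and analyzes the third moments of the simplex. He also reports Wasserstein bounds for the simplex scheme with rough data in his thesis, which we have not seen. For degenerate Lipschitz coefficients and convex nonlinearities, Krylov's regularization method [12] gives semi-Lagrangian schemes the uniform rate $h^{1/4}$; see Debrabant and Jakobsen [13].

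Reaching $h^{1/2}$ for general Lipschitz data raises three difficulties. (i) *Lack of smoothing.* The solution may be no better than Lipschitz. After mollification at scale $\sqrt h$, the usual consistency bound is $O(\sqrt h)$ at each of the $N$ steps. (ii) *Resonance.* A finite rule can leave oscillations of wavelength $\sqrt h$ undamped. (iii) *Nonconvexity.* Mollifying a solution does not give a subsolution or a supersolution.

We address (ii) by mollifying with a band-limited kernel, and (iii) by using the local variance of the solution as a Lyapunov function. For (i), we integrate the consistency error against the smoothed law of the forward process. Two derivatives are moved onto that law, where the dissipation of its Fisher information controls them. The ingredients have classical sources: commutator estimates [14, 15], testing against a forward density [16], the dissipation identity for the heat flow [17], and an integration by parts from [18].

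### 1.2 Overview of this work

Our results are the following.

- For Lipschitz data and Lipschitz surrogates of uniform accuracy $O(h^{3/2})$, an explicit rule with $d+1$ nodes has value error $O((1+|x|)\sqrt h)$ for every parameter (Theorem 4.1). The same nodes serve all equations. To our knowledge, this rate is new for degenerate Lipschitz coefficients even when $f=0$.
- Under the same assumptions and uniform ellipticity, the total error of [1] is $O(h)$. Without ellipticity, this holds after an $O(\sqrt h)$ perturbation of the point where $Z$ is evaluated (Theorem 4.2).
- With $M\le d$, the errors in $Y$ and $Z$ stay bounded below on one fixed parametric problem, however the nodes are trained. The orders above are optimal for every $M$, and the hypothesis that $Y$ and $Z$ share their nodes cannot be dropped (Propositions 5.1–5.3).

Section 2 fixes notation, and Section 3 defines the scheme. Section 4 proves the upper bounds, using local estimates established in Appendices A and B. Section 5 gives the lower bounds, and Section 6 concludes.

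## 2 Preliminaries

### 2.1 Probabilistic Representation and Time Discretization

We suppress $p$ until Section 5. For a fixed initial state $x_0$, consider

$$
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s .
$$

The solution of (1.1) is understood through $Y_t=u(t,X_t)$. Put $t_i=ih$ and

$$
\mathcal X_i(x,\vartheta)=x+\mu(t_i,x)h+\sigma(t_i,x)\vartheta .
$$

The Euler chain is $X_0^\pi=x_0$, $X_{i+1}^\pi=\mathcal X_i(X_i^\pi,\Delta W_i)$. The *Gaussian scheme* is $y_N^\pi=g$ and

$$
z_i^\pi(x)=h^{-1}\mathbb E[y^+\Delta W_i],\qquad y_i^\pi(x)=\mathbb E\big[y^++hf(t_i,x,y^+,z_i^\pi(x))\big],
$$

where $y^+=y_{i+1}^\pi(\mathcal X_i(x,\Delta W_i))$.

We often use Bessel's inequality: if $\xi$ is centered with identity covariance, then $|\mathbb E[\xi\Delta]|^2\le\operatorname{Var}\Delta$ for every square-integrable scalar $\Delta$.

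### 2.2 A Band-Limited Smoothing Kernel

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix a nonzero Schwartz function $\psi_0\ge0$ whose Fourier transform is supported in the unit ball. Let $\phi$ be the probability density proportional to $\psi_0*\langle\cdot\rangle^{-d-10}$. Its Fourier transform is also supported in the unit ball. The inequality $\langle x+a\rangle\le\sqrt2\langle x\rangle\langle a\rangle$ gives

$$
\phi\asymp\langle\cdot\rangle^{-d-10},\qquad |D^n\phi|\le C_n\phi,\qquad \phi(x+a)\le C\langle a\rangle^C\phi(x). \tag{2.1}
$$

Throughout, $\eta$ and $\eta'$ have density $\phi$ and are independent of each other and of everything else. They have finite moments up to order nine.

Call a function $w\ge0$ *slowly varying* if $w(x+a)\le C\langle a\rangle^Cw(x)$ for all $x,a$. By (2.1), every function $x\mapsto\mathbb EG(x+\eta,x+\eta')$ with $G\ge0$ is slowly varying.

## 3 Backward Quadrature with Simplex Nodes

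### 3.1 The BQL Recursion

At level $i$, BQL uses nodes $\vartheta_{i,m}^Y,\vartheta_{i,m}^Z\in\mathbb R^d$, $1\le m\le M$, which do not depend on $(p,x)$. Starting from $\widehat y_N^{\rm con}=g$, it computes

$$
\begin{aligned}
\widehat z_i(x)&=\frac1{Mh}\sum_{m}\widehat y_{i+1}^{\rm con}\big(\mathcal X_i(x,\vartheta_{i,m}^Z)\big)\,\vartheta_{i,m}^Z,\\
\widehat y_i^{\rm BQL}(x)&=\frac1M\sum_{m}\big[y_m+hf(t_i,x,y_m,\widehat z_i(x))\big],\qquad y_m=\widehat y_{i+1}^{\rm con}\big(\mathcal X_i(x,\vartheta_{i,m}^Y)\big).
\end{aligned}
$$

A continuation surrogate $\widehat y_i^{\rm con}$ is then fitted to $\widehat y_i^{\rm BQL}$. We speak of *exact continuation* when the two coincide.

### 3.2 Choice of the Nodes

We call the nodes *admissible* if $\vartheta_{i,m}^Y=\vartheta_{i,m}^Z=\sqrt h\,\xi_{i,m}$ with $|\xi_{i,m}|\le B$, and if independent variables $\xi_i$, uniform on the lists $(\xi_{i,m})_m$, satisfy

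$$
\mathbb E\xi_i=0,\qquad \mathbb E\xi_i\xi_i^\top=I,\qquad \mathbb E\xi_i^{\otimes3}+\mathbb E\xi_{i+1}^{\otimes3}=0. \tag{3.1}
$$

Let $s_1,\dots,s_{d+1}$ be the vertices of a centered regular simplex with $|s_m|^2=d$. Then

$$
\xi_{i,m}=(-1)^is_m \tag{3.2}
$$

is admissible with $M=d+1$. The reflection supplies the last condition in (3.1). The Rademacher rule $\{\pm1\}^d$ is also admissible.

## 4 Theoretical Analysis

### 4.1 Analytical Framework and Main Error Estimates

We use two assumptions, uniformly in $p$.

**(A)** The functions $\mu,\sigma,f,g$ are Lipschitz in $(x,y,z)$ and $1/2$-Hölder in $t$, with constant $L$. They are bounded by $L$ at $x=y=z=0$.

**(S)** Each $\widehat y_i^{\rm con}$ is $L_{\rm con}$-Lipschitz in $x$, and $\sup_x|\widehat y_i^{\rm con}-\widehat y_i^{\rm BQL}|\le L_{\rm con}h^{3/2}$.

Assumption (A) is the standing assumption of [1] on the data. That paper also assumes Lipschitz surrogates with squared accuracy $O(N^{-3})$, but it measures the accuracy in $L^2$, whereas (S) is uniform. Exact continuation with admissible nodes satisfies (S) by Lemma A.1.

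Constants $C,c,N_0$, and those in $O(\cdot)$, depend only on $d,T,L,L_{\rm con},B$ unless stated otherwise. We use one external result, the time-discretization estimate of [4, 5], in the form recorded in [1, Appendix A.1]. Under (A), for $N\ge N_0$ and for the system started at $(t_j,x)$,

$$
\max_{i\ge j}\mathbb E|Y_{t_i}-y_i^\pi(X_i^\pi)|^2+\sum_{i\ge j}\mathbb E\int_{t_i}^{t_{i+1}}|Z_t-z_i^\pi(X_i^\pi)|^2dt\le C(1+|x|^2)h. \tag{4.1}
$$

**Theorem 4.1 (Uniform error estimate).** *Assume (A) and (S), and let the nodes be admissible, for example the $d+1$ nodes (3.2). For $N\ge N_0$ and all $p,i,x$,*

$$
|\widehat y_i^{\rm con}(x)-u(t_i,x)|\le C(1+|x|)\sqrt h .
$$

Let $\zeta\sim\mathcal N(0,I)$ be independent of $W$, and define

$$
\mathcal E_Y=\max_i\mathbb E|Y_{t_i}-\widehat y_i^{\rm con}(X_i^\pi)|^2,\qquad \mathcal E_Z(\delta)=\sum_i\mathbb E\int_{t_i}^{t_{i+1}}|Z_t-\widehat z_i(X_i^\pi+\delta\zeta)|^2dt .
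$$

The total error of [1] is at most the parameter average of $\mathcal E_Y+\mathcal E_Z(0)$.

**Theorem 4.2 (Mean-square convergence rate).** *Under the hypotheses of Theorem 4.1,*

$$
\mathcal E_Y+\mathcal E_Z(\sqrt h)\le Ch .
$$

*If moreover $\sigma\sigma^\top\ge\lambda_0I$ with $\lambda_0>0$, then $\mathcal E_Y+\mathcal E_Z(0)\le Ch$. The constants also depend on $|x_0|$ and, in the second bound, on $\lambda_0$.*

**Remark.** Take $f=0$ in Theorem 4.1 and let $g$ range over the $1$-Lipschitz functions with $g(0)=0$. This shows that the terminal law of the Euler chain driven by $\sqrt h\,\xi_i$ is within Wasserstein-1 distance $C(1+|x_0|)\sqrt h$ of the law of $X_T$, without ellipticity.

**Remark.** With exact continuation, both theorems cover the quadratic HJB benchmark of [1], which lies outside the theory of that paper. There $\mu=0$, $\sigma=sI$, $f=-|z|^2/s^2$, and $g$ is $1$-Lipschitz. By the Cole–Hopf formula, so is $u(t,\cdot)$. Replace $f$ by $-\min(|z|^2/s^2,d)$. For large $N$, a step with admissible nodes preserves order and commutes with translations and with adding constants. It therefore preserves the Lipschitz constant $1$. Bessel's inequality gives $|\widehat z_i|\le s\sqrt d$, so the truncation changes neither the scheme nor the solution.

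### 4.2 Local Quadrature Errors

**Rescaling.** Let $\varepsilon=\sqrt h$, $R\ge1$ and $\ell=\Lambda R\varepsilon$. The constant $\Lambda\ge1$ is fixed in Appendix A.2. No constant below depends on $R$. Define

$$
v_i(x)=\frac{\widehat y_i^{\rm con}(\ell x)}\ell,\quad \sigma_i(x)=\frac\varepsilon\ell\sigma(t_i,\ell x),\quad b_i(x)=\frac h\ell\mu(t_i,\ell x),\quad F_i(x,y,z)=\frac h\ell f\Big(t_i,\ell x,\ell y,\frac{\ell z}\varepsilon\Big).
$$

Then $\operatorname{Lip}v_i\le C$, and

$$
\operatorname{Lip}\sigma_i+|\sigma_{i+1}-\sigma_i|+\operatorname{Lip}_zF_i\le C\varepsilon,\qquad \operatorname{Lip}b_i+|b_{i+1}-b_i|+\operatorname{Lip}_{x,y}F_i\le C\varepsilon^2. \tag{4.2}
$$

Let $\mathcal B_k=\{|x|\le k/(\Lambda\varepsilon)\}$, the ball of radius $kR$ in the original units. On $\mathcal B_3$ we have $|\sigma_i|\le4L/\Lambda$ and $|b_i|\le C\varepsilon$.

Set $T_ix=x+b_i(x)+\sigma_i(x)\xi_i$ and $P_iw(x)=\mathbb Ew(T_ix)$. The recursion becomes

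$$
v_i=P_iv_{i+1}+S_i,\qquad S_i(x)=\mathbb EF_i\big(x,v_{i+1}(T_ix),z_i(x)\big)+O(\varepsilon^2),
$$

where $z_i(x)=\mathbb E[\xi_iv_{i+1}(T_ix)]=\widehat z_i(\ell x)/(\Lambda R)$. The $O(\varepsilon^2)$ term is the surrogate error. By (4.2),

$$
|S_i(y)-S_i(y')|\le C\varepsilon^2\langle y-y'\rangle+C\varepsilon|z_i(y)-z_i(y')|\le C\varepsilon\langle y-y'\rangle. \tag{4.3}
$$

**Local averages.** Let $V_i(x),\bar z_i(x),\bar S_i(x)$ be the expectations of $v_i,z_i,S_i$ at $x+\eta$. Define

$$
\begin{aligned}
Q_i(x)&=\mathbb E|v_i(x+\eta)-v_i(x+\eta')|^2,\\
\omega_i(x)^2&=\mathbb E\operatorname{Var}_{\xi_i}\big[v_{i+1}(T_i(x+\eta))-v_{i+1}(T_i(x+\eta'))\big].
\end{aligned}
$$

The Lipschitz bounds and (2.1) show that $|V_i-v_i|$, $Q_i$ and $\omega_i$ are at most $C$ on $\mathbb R^d$. So are the derivatives of $V_i$ and $Q_i$ of orders one to four. The function $\omega_i$ is slowly varying, and Bessel's inequality gives

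$$
\mathbb E|z_i(x+\eta)-\bar z_i(x)|^2\le\omega_i(x)^2. \tag{4.4}
$$

A superscript $\circ$ marks the same objects for the Gaussian scheme, in which $v_i^\circ(x)=y_i^\pi(\ell x)/\ell$ and $\xi_i\sim\mathcal N(0,I)$. The preceding bounds and the next two propositions hold for both schemes. Put

$$
\Omega_i=\varepsilon+\omega_i+\omega_{i+1}+\omega_i^\circ+\omega_{i+1}^\circ .
$$

**Proposition 4.3 (One-step estimates).** *On $\mathbb R^d$,*

$$
\begin{gathered}
V_i=P_iV_{i+1}+\bar S_i+O(\varepsilon^2+\varepsilon\omega_i),\qquad Q_i+\omega_i^2\le P_iQ_{i+1}+C(\varepsilon^2+\varepsilon\omega_i),\\
\bar z_i(x)=\mathbb E[\xi_iV_{i+1}(T_ix)]+O(\varepsilon).
\end{gathered} \tag{4.5}
$$

*Let $x\in\mathcal B_3$, and let $\sigma=\sigma_i(x)$ be held constant. For $\Psi\in\{V_{i+1},Q_{i+1}\}$, $n\in\{1,2,3\}$ and $a\in\mathbb R^d$,*

$$
|D^n(\sigma^\top D\Psi)(x+a)|\le C\langle a\rangle^C(\varepsilon+\omega_i(x)). \tag{4.6}
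$$

*For $\Psi=Q_{i+1}$, this also holds with $n=0$.*

**Proposition 4.4 (Two-step estimates).** *Let $i\le N-2$ and $x\in\mathcal B_3$. Write $\sigma=\sigma_{i+1}(x)$, $b=b_{i+1}(x)$ and $\Omega=\Omega_i(x)$.*

*(a) Let $x^+=x+\sigma\Theta+r$, where $\Theta$ is either $\xi_i+\xi_{i+1}$ or has law $\mathcal N(0,2I)$. Suppose that $\|r\|_{L^4}\le C\varepsilon\varrho$ and $|\mathbb Er-2b|\le C\varepsilon^2\varrho$ for some $\varrho\ge1$. For $\Psi\in\{V_{i+2},Q_{i+2}\}$,*

$$
\mathbb E\Psi(x^+)=\mathbb E\Psi(x+\sigma\Theta)+2b\cdot D\Psi(x)+O(\varepsilon\varrho^2\Omega), \tag{4.7}
$$

$$
\|\Psi(x^+)-\Psi(x)-\Theta\cdot\sigma^\top D\Psi(x)\|_{L^4}\le C(\Omega+\varepsilon\varrho). \tag{4.8}
$$

*(b) Put $\mathcal A\Psi=\mathbb E\Psi(x+\sigma(\xi_i+\xi_{i+1}))+2b\cdot D\Psi(x)$. Then $\bar z_i(x)=\sigma^\top DV_{i+2}(x)+O(\Omega)$, and*

$$
V_i(x)=\mathcal AV_{i+2}+\sum_{k=i}^{i+1}F_k\big(x,V_{k+1}(x),\sigma^\top DV_{i+2}(x)\big)+O(\varepsilon\Omega), \tag{4.9}
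$$

$$
Q_i(x)+c\big(\omega_i(x)^2+\omega_{i+1}(x)^2\big)\le\mathcal AQ_{i+2}+C\varepsilon\Omega. \tag{4.10}
$$

The two schemes differ through the *quadrature defect*

$$
K_i\Psi(x)=\mathbb E\Psi\big(x+\sigma_{i+1}(x)(\xi_i+\xi_{i+1})\big)-\mathbb E\Psi\big(x+\sqrt2\,\sigma_{i+1}(x)\zeta\big),
$$

where the $\xi_i$ are the node variables. We estimate it along the following process. Fix $j\le N-2$ and $x_*\in\mathcal B_1$. In the rest of Section 4 and in Appendix B, $X$ denotes the rescaled Euler interpolation, driven by a standard Brownian motion:

$$
X_j=x_*,\qquad dX_t=b_i(X_i)\,dt+\sigma_i(X_i)\,dW_t\quad\text{for }t\in[i,i+1),\ j\le i\le N .
$$

Put $\widetilde X_t=X_t+\eta$ and $\varrho_t=1+|\eta|+|X_t-X_{\lfloor t\rfloor}|$. By the standard moment bounds for the Euler chain, $\varepsilon X_i$ has bounded moments of every order. Hence $\mathbb E\varrho_t^6\le C$.

Finally, fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\mathcal B_2$, is supported in $\mathcal B_3$, and satisfies $|D^n\chi|\le C\varepsilon^n$ for $n=1,2$.

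**Proposition 4.5 (Averaged quadrature defect).** *There are $\tau\in[0,1)$ and numbers $J_i\ge\varepsilon$ with $\sum_{i=j}^{N-2}J_i^2\le C$ such that the following holds. Write $\|w\|_i^2=\mathbb E|w(\widetilde X_{i+\tau})|^2$. For $j\le i\le N-2$ and $\Psi\in\{V_{i+2},Q_{i+2}\}$, we have $|K_i\Psi|\le C\Omega_i$ on $\mathcal B_3$. Moreover, for every Lipschitz $w$,*

$$
\big|\mathbb E(\chi^2wK_i\Psi)(\widetilde X_{i+\tau})\big|\le C\|\chi\Omega_i\|_i\Big(\|\chi\sigma_{i+1}^\top Dw\|_i+J_i\sup_{\mathcal B_3}|w|\Big). \tag{4.11}
$$

The pointwise bound contains one small factor, while (4.11) contains two. This makes the defect summable over $N\asymp\varepsilon^{-2}$ steps.

### 4.3 Convergence Analysis

**Proof of Theorem 4.1.** Define

$$
e_i=V_i-V_i^\circ,\qquad \Gamma_i=|\sigma_{i+1}^\top De_{i+2}|,\qquad \mathcal M_i=1+\sup_{\mathcal B_3}\big(|e_{i+1}|+|e_{i+2}|\big).
$$

For $j\le i\le N-2$, let $x=\widetilde X_{i+\tau}$, $x^+=\widetilde X_{i+2+\tau}$ and $\varrho=\varrho_{i+\tau}$. Let $\mathbb E_i$ denote expectation given $\eta$ and the path up to time $i+\tau$. Functions without an argument are evaluated at $x$.

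Suppose that $x\in\mathcal B_3$. The conditional $L^4$ norms of $X_k-x$ for $k=i,i+1,i+2$, and of $x^+-x$, are at most $C\varrho$. By (4.2), Proposition 4.4(a) therefore applies conditionally, with $\Theta=W_{i+2+\tau}-W_{i+\tau}$.

Taylor's formula gives

$$
\chi^2(x^+)\ge\chi^2(x)+D(\chi^2)(x)\cdot(x^+-x)-C\varepsilon^2|x^+-x|^2 .
$$

Also $|\mathbb E_i(x^+-x)|\le C\varepsilon\varrho$. Hence every $w\ge0$ satisfies

$$
\begin{aligned}
\chi^2\,\mathbb E_iw(x^+)\le{}&\mathbb E_i(\chi^2w)(x^+)+C\varepsilon\varrho\chi\big(\mathbb E_i|w(x^+)-w(x)|^2\big)^{1/2}\\
&+C\varepsilon^2\big(\varrho\,w(x)+\mathbb E_i[|x^+-x|^2w(x^+)]\big).
\end{aligned} \tag{4.12}
$$

If $x\notin\mathcal B_3$, the left side vanishes and no error terms are needed.

*Step 1: Dissipation of the local variance.* Let $\mathcal Q_i=Q_i+Q_i^\circ$. Adding (4.10) for the two schemes and using (4.7), we obtain

$$
\mathcal Q_i+c\,\Omega_i^2\le\mathbb E_i\mathcal Q_{i+2}(x^+)+K_iQ_{i+2}+C\varepsilon\varrho^2\Omega_i .
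$$

For $w=\mathcal Q_{i+2}$, the error terms in (4.12) are at most $C\varepsilon\varrho^2\chi\Omega_i+C\varepsilon^2\varrho^2$, by (4.8) and the case $n=0$ of (4.6). Multiply by $\chi^2$, take expectations, and apply (4.11) with $w=1$. Young's inequality gives

$$
\mathbb E(\chi^2\mathcal Q_i)(x)+c\|\chi\Omega_i\|_i^2\le\mathbb E(\chi^2\mathcal Q_{i+2})(x^+)+CJ_i^2 .
$$

Since $0\le\mathcal Q_i\le C$, summation yields

$$
\sum_{i=j}^{N-2}\|\chi\Omega_i\|_i^2\le C. \tag{4.13}
$$

*Step 2: Energy estimate for the error.* Subtracting (4.9) for the two schemes and using (4.7), we obtain

$$
e_i=\mathbb E_ie_{i+2}(x^+)+K_iV_{i+2}+O\big(\varepsilon\Gamma_i+\varepsilon\varrho^2\Omega_i+\varepsilon^2\mathcal M_i\big).
$$

By (4.8), the conditional mean of $e_{i+2}(x^+)$ is $e_{i+2}(x)+O(\Omega_i+\varepsilon\varrho)$. Its conditional variance is at least $\Gamma_i^2-C(\Omega_i+\varepsilon\varrho)^2$. Square the last display, and use $|K_iV_{i+2}|\le C\Omega_i$, $\Omega_i+\Gamma_i\le C$ and Young's inequality:

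$$
e_i^2+\tfrac12\Gamma_i^2\le\mathbb E_i\big[e_{i+2}(x^+)^2\big]+2e_{i+2}K_iV_{i+2}+C\Omega_i^2+C\varepsilon^2\varrho^6\mathcal M_i^2 .
$$

For $w=e_{i+2}^2$, estimate (4.8) bounds the error terms in (4.12) by

$$
C\varepsilon\varrho^3\mathcal M_i\,\chi(\Gamma_i+\Omega_i)+C\varepsilon^2\varrho^4\mathcal M_i^2 .
$$

Multiply by $\chi^2$, take expectations, and apply (4.11) with $w=e_{i+2}$. After absorbing the terms that contain $\Gamma_i$, we find

$$
\|\chi e_i\|_i^2+c\|\chi\Gamma_i\|_i^2\le\|\chi e_{i+2}\|_{i+2}^2+C\|\chi\Omega_i\|_i^2+C\mathcal M_iJ_i\|\chi\Omega_i\|_i+Ch\mathcal M_i^2. \tag{4.14}
$$

*Step 3: Closing the estimate.* In the original units, let

$$
\mathcal D_i=\sup_y\frac{|\widehat y_i^{\rm con}(y)-y_i^\pi(y)|}{(1+|y|)\sqrt h},\qquad \mathcal D=\max_i\mathcal D_i .
$$

These numbers are finite because the functions are Lipschitz. We have $\mathcal D_N=0$. We also have $\mathcal D_{N-1}\le C$, since $g$ is Lipschitz and $|\widehat z_{N-1}(y)|+|z_{N-1}^\pi(y)|\le C(1+|y|)$.

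On $\mathcal B_3$ we have $|e_i|\le C(1+\mathcal D_i)$. Summing (4.14), with (4.13) and the Cauchy–Schwarz inequality, gives

$$
\|\chi e_j\|_j^2+c\sum_{i=j}^{N-2}\|\chi\Gamma_i\|_i^2\le C(1+\mathcal D)+Ch\sum_{i>j}\mathcal D_i^2. \tag{4.15}
$$

With probability at least $1/2$, the point $\widetilde X_{j+\tau}$ is within distance $C$ of $x_*$. For $N\ge N_0$ it then lies in $\mathcal B_2$. Consequently,

$$
|v_j(x_*)-v_j^\circ(x_*)|^2\le C+C\|\chi e_j\|_j^2 .
$$

Given $y$, choose $R=1+|y|$ and $x_*=y/\ell$. Taking the supremum over $y$ yields

$$
\mathcal D_j^2\le C(1+\mathcal D)+Ch\sum_{i>j}\mathcal D_i^2 .
$$

Gronwall's inequality gives $\mathcal D^2\le C(1+\mathcal D)$, so $\mathcal D\le C$. The case $i=j$ of (4.1) completes the proof. ∎

**Proof of Theorem 4.2.** The bound on $\mathcal E_Y$ follows from $\mathcal D\le C$ and (4.1). By (4.1), it remains to compare $\widehat z_i$ with $z_i^\pi$.

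*Step 1: Estimate up to an exit time.* Set $\Xi_N=0$ and, for $i<N$,

$$
\Xi_i(x)=\omega_i^\circ(x)^2+\mathbb E|z_i(x+\eta)-z_i^\circ(x+\eta)|^2 .
$$

This function is slowly varying and is bounded on $\mathcal B_3$. For $i\le N-2$, Proposition 4.4(b) and (4.4) give $\Xi_i\le C(\Omega_i^2+\Gamma_i^2)$ on $\mathcal B_3$.

Suppose that $X_k\in\mathcal B_1$ and $i\in\{k,k+1\}$. Given the path up to time $k$, the point $\widetilde X_{i+\tau}$ is within distance $C$ of $X_k$ with probability at least $1/2$. Hence, for $i\le N-2$,

$$
\mathbb E\big[\mathbf 1_{\{X_k\in\mathcal B_1\}}\Xi_i(X_k)\big]\le C\big(\|\chi\Omega_i\|_i^2+\|\chi\Gamma_i\|_i^2\big).
$$

Let $n_*$ be the first index at which $X$ is outside $\mathcal B_1$, capped at $N$. From (4.13), (4.15) and $\mathcal D\le C$,

$$
\mathbb E\sum_{j\le k<n_*}\big[\Xi_k(X_k)+\Xi_{k+1}(X_k)\big]\le C. \tag{4.16}
$$

*Step 2: Removing the average from $z^\circ$.* The functions $w_k=v_k^\circ-V_k^\circ$ are bounded. Put $\Delta_k=z_k^\circ-\bar z_k^\circ$. By (4.3)–(4.5),

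$$
w_k=P_k^\circ w_{k+1}+O\big(\varepsilon(\varepsilon+\omega_k^\circ+|\Delta_k|)\big),\qquad \mathbb E[\xi_k^\circ w_{k+1}(T_k^\circ\,\cdot)]=\Delta_k+O(\varepsilon).
$$

The inequalities of Bessel and Young give

$$
w_k^2+\tfrac14|\Delta_k|^2\le P_k^\circ(w_{k+1}^2)+C\varepsilon^2+C(\omega_k^\circ)^2 .
$$

The chain $(X_k)$ has transition operators $P_k^\circ$. Summing up to $n_*$ and using (4.16) and (4.4), we obtain

$$
\mathbb E\sum_{j\le k<n_*}|z_k(X_k+\eta)-z_k^\circ(X_k)|^2\le C. \tag{4.17}
$$

*Step 3: Return to the original units.* The rescaled perturbation $\zeta/(\Lambda R)$ has density at most $CR^d\phi$. In the elliptic case, so does the conditional law of $X_{k+1}-X_k$ when $X_k\in\mathcal B_1$. Use (4.17) in the first case and the term $\Xi_{k+1}$ of (4.16) in the second. Since $\widehat z_k(\ell x)=\Lambda Rz_k(x)$, we get

$$
\mathbb E\sum_{j\le k<n_*}U_k\le CR^{d+2},
$$

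where, respectively,

$$
U_k=|\widehat z_k(X_k^\pi+\sqrt h\,\zeta)-z_k^\pi(X_k^\pi)|^2\quad\text{or}\quad U_k=\mathbf 1_{\{k+1<N\}}\,|(\widehat z_{k+1}-z_{k+1}^\pi)(X_{k+1}^\pi)|^2 .
$$

Now start the chain at $(0,x_0)$. For $R=1,2,4,\dots$, let $n_R$ be the first index with $|X_k^\pi|>R$, capped at $N$, and put $n_{1/2}=0$. Apply the last estimate at time $n_{R/2}$, on the event $\{n_{R/2}<n_R\}$. The Markov property gives

$$
\mathbb E\sum_{k<N}U_k\le C+C\sum_{R\ge2}R^{d+2}\,\mathbb P\big(\max_k|X_k^\pi|>R/2\big)\le C .
$$

In the elliptic case the omitted term $|\widehat z_0-z_0^\pi|^2(x_0)$ is bounded. Multiplying by $h$ finishes the proof. ∎

## 5 Lower Bounds

In all three examples, $\mu=0$, $\sigma=I$, and (A) holds uniformly in $p$.

### 5.1 Example 1: At Most $d$ Nodes

Let $p=(a,\gamma)$ be uniform on $[-d^{-1/2},d^{-1/2}]^d\times[0,2\pi]$, and write $\mathbb E_p$ for the parameter average. Set

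$$
u^p(t,x)=2+e^{-|a|^2(T-t)/2}\sin(a\cdot x+\gamma),\qquad g_p=u^p(T,\cdot),\qquad f_p(t,x,y,z)=|z-Du^p(t,x)| .
$$

Then $u^p$ solves (1.1). The obstruction is the classical fact that $d$ vectors cannot positively span $\mathbb R^d$ [19].

**Proposition 5.1.** *Let $M\le d$ and $c_0=e^{-T/2}/(3\pi d)$. Take arbitrary $Y$- and $Z$-nodes, and surrogates measurable in $p$ that satisfy (S). If $L_{\rm con}\sqrt h\le\min(1/T,c_0/2)$, then for every $x_0$ and $\delta\ge0$,*

$$
\mathbb E_p|\widehat y_0^{\rm con}(p,x_0)-u^p(0,x_0)|^2\ge\frac{c_0^2T^2}4,\qquad \mathbb E_p\,\mathcal E_Z(\delta)\ge c_0^2T .
$$

**Proof.** Since $g_p\ge1$ and $f_p\ge0$, induction gives $\widehat y_i^{\rm con}\ge1-TL_{\rm con}\sqrt h\ge0$. Thus $\widehat z_i(p,x)$ is a nonnegative combination of the $Z$-nodes.

Choose a unit vector $\nu_i$ orthogonal to the first $M-1$ of these nodes, with $\nu_i\cdot\vartheta_{i,M}^Z\le0$. Then $\nu_i\cdot\widehat z_i\le0$ everywhere. Averaging first over $\gamma$ and using $|a|\le1$, we get, for all $t,x,x'$,

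$$
\mathbb E_p|\widehat z_i(p,x')-Du^p(t,x)|\ge\mathbb E_p\big(\nu_i\cdot Du^p(t,x)\big)^+\ge\frac{e^{-T/2}}\pi\,\mathbb E_p|\nu_i\cdot a|^2=c_0 .
$$

The forward process does not depend on $p$, so the second assertion follows.

For the first, put $m_i=\inf_x\mathbb E_p\widehat y_i^{\rm con}(p,x)$. Then $m_N=2$. Because the nodes do not depend on $p$,

$$
m_i\ge m_{i+1}+c_0h-L_{\rm con}h^{3/2}\ge m_{i+1}+c_0h/2 .
$$

Hence $m_0\ge2+c_0T/2$, whereas $\mathbb E_pu^p(0,x_0)=2$. ∎

This family is uniformly elliptic. By Theorem 4.2, its total error is $O(1/N)$ with the $d+1$ nodes (3.2).

### 5.2 Example 2: Arbitrarily Many Nodes

**Proposition 5.2.** *Let $M$ and the nodes be arbitrary. In Example 1, $\mathbb E_p\mathcal E_Z(\delta)\ge ch$. For the family $g_p=0$, $f_p(t)=\sqrt p\,\sin^2(\pi t/p)$, $p\in(0,T]$, exact continuation gives*

$$
\sup_p|\widehat y_0^{\rm con}(p,x)-u^p(0,x)|\ge T\sqrt h/2 .
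$$

**Proof.** In Example 1, the approximation on $[t_i,t_{i+1})$ is independent of the increments of $W$ after $t_i$. Its mean-square error is therefore at least the averaged conditional variance of $Z_t$, which is

$$
\tfrac12\,\mathbb E_p\big[|a|^2e^{-|a|^2(T-t)}\big(1-e^{-|a|^2(t-t_i)}\big)\big]\ge c(t-t_i).
$$

Integration gives the first claim. For the second, take $p=h$. The generator vanishes at every grid time, so the scheme returns $0$, while $u^p(0,x)=T\sqrt h/2$. ∎

### 5.3 Example 3: Separate Nodes for $Y$ and $Z$

Let $d=1$, $f=|z|$ and $g_p(x)=-p\cos(2\pi x/p)$ for $p\in(0,1]$. Take $M=6$ and, at every level,

$$
\vartheta^Y=\sqrt h\,(\pm1,\pm1,\pm1),\qquad \vartheta^Z=\sqrt h\,\big(\pm\tfrac13,\pm\tfrac13,\pm\tfrac53\big).
$$

Each of the two rules satisfies (3.1).

**Proposition 5.3.** *With exact continuation, $\sup_{p,\,|x|\le1}|\widehat y_0^{\rm con}(p,x)-u^p(0,x)|\ge e^{c\sqrt N}$ for all large $N$.*

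**Proof.** Take $p=\sqrt h$ and write $y_i=\widehat y_i^{\rm con}(p,\cdot)$. By induction, $y_i$ is even and $p$-periodic, and

$$
y_i(x)=y_{i+1}(x)+\frac p6\,\big|y_{i+1}(x+p/3)-y_{i+1}(x-p/3)\big| .
$$

Thus $y_i(0)=-p$ for all $i$. Since $y_i(2p/3)=y_i(p/3)$, each step multiplies the gap $y_i(p/3)-y_i(0)$ by $1+p/6$. Therefore

$$
y_0(p/3)=\tfrac32\,p\,(1+p/6)^N-p .
$$

The comparison principle gives $|u^p|\le p$. The claim follows from $p=\sqrt{T/N}$. ∎

## 6 Conclusion

For Lipschitz data and uniformly accurate Lipschitz surrogates, $d+1$ fixed nodes give the BQL recursion the optimal value error, and $d$ nodes do not give convergence. For uniformly elliptic diffusions, the same threshold governs the total error of [1].

The upper bounds concern explicit nodes and make no claim about the outcome of training. We have not tracked the dependence of the constants on $d$. We also do not know whether the third-moment condition in (3.1), or the perturbation in the degenerate case of Theorem 4.2, can be removed.

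## Appendix A. Stability and Local Estimates

### A.1 Lipschitz bound

**Lemma A.1.** *Under (A), the functions $y_i^\pi$ are Lipschitz, uniformly in $i$ and $N$. The same holds for exact continuation with admissible nodes.*

**Proof.** Let $y_i$ denote either sequence, and put

$$
\Delta=y_{i+1}(\mathcal X_i(x,\sqrt h\,\xi_i))-y_{i+1}(\mathcal X_i(x',\sqrt h\,\xi_i)).
$$

Since $\xi_i$ is centered, $\|\Delta\|_{L^2}\le(1+Ch)\operatorname{Lip}(y_{i+1})|x-x'|$. The Bessel and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
|y_i(x)-y_i(x')|&\le|\mathbb E\Delta|+L\sqrt{h\operatorname{Var}\Delta}+Lh\big(|x-x'|+\|\Delta\|_{L^2}\big)\\
&\le(1+Ch)\|\Delta\|_{L^2}+Lh|x-x'| .
\end{aligned}
$$

Iteration proves the claim. ∎

### A.2 Proof of Proposition 4.3

Fix $i$ and $x$, and write $v=v_{i+1}$, $\xi=\xi_i$, $\omega=\omega_i(x)$. Let $\boldsymbol\eta=(\eta,\eta')$, with density $\Phi$. Put $\mathbf y=(y,y')=(x+\eta,x+\eta')$ and $T\mathbf y=(T_iy,T_iy')$. Define

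$$
G_0(\mathbf y)=v(y),\qquad G_1(\mathbf y)=v(y)-v(y'),\qquad G_2=G_1^2,\qquad \Delta=G_1(T\mathbf y).
$$

Then $\omega^2=\mathbb E\operatorname{Var}_\xi\Delta$ and $|\Delta|\le C\langle\boldsymbol\eta\rangle\langle\xi\rangle$. Bessel's inequality and the identity $\mathbb E_\xi[\xi\Delta^2]=\mathbb E_\xi[\xi(\Delta-\mathbb E_\xi\Delta)(\Delta+\mathbb E_\xi\Delta)]$ give

$$
|\mathbb E_\xi[\xi G(T\mathbf y)]|\le C\langle\boldsymbol\eta\rangle(\operatorname{Var}_\xi\Delta)^{1/2},\qquad G\in\{G_1,G_2\}. \tag{A-1}
$$

*Step 1: Freezing the coefficients.* Let $\boldsymbol\delta$ be the $2d\times d$ matrix with blocks $\sigma_i(y)-\sigma_i(x)$ and $\sigma_i(y')-\sigma_i(x)$. For $0\le\lambda\le1$, set

$$
\mathbf y_\lambda=(T_ix,T_ix)+\boldsymbol\eta+\lambda\boldsymbol\delta\xi .
$$

We have $|\boldsymbol\delta|\le C\varepsilon|\boldsymbol\eta|$, $|D_{\boldsymbol\eta}\boldsymbol\delta|\le C\varepsilon$ and $T\mathbf y=\mathbf y_1+O(\varepsilon^2|\boldsymbol\eta|)$. The formula for $\bar z_i$ in (4.5) follows at once.

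At these points and on the segments between them, each of the three functions satisfies $|DG|\le C\langle\boldsymbol\eta\rangle\langle\xi\rangle$. If $v$ is $C^1$, the chain rule gives

$$
\mathbb E[G(T\mathbf y)-G(\mathbf y_0)]=\int_0^1\mathbb E\big[D_{\boldsymbol\eta}\big(G(\mathbf y_\lambda)\big)\cdot\boldsymbol\delta\xi\big]\,d\lambda+O(\varepsilon^2).
$$

Define $\gamma\in\mathbb R^d$ by $\gamma_k=\Phi^{-1}\operatorname{div}(\Phi\boldsymbol\delta_k)$, where $\boldsymbol\delta_k$ is the $k$th column. Then $|\gamma|\le C\varepsilon\langle\boldsymbol\eta\rangle$ and $\mathbb E\gamma=0$. Integrate by parts in $\boldsymbol\eta$, and then replace $\mathbf y_\lambda$ by $T\mathbf y$ at a cost of $O(\varepsilon^2)$:

$$
\mathbb E[G(T\mathbf y)-G(\mathbf y_0)]=-\mathbb E\big[\gamma\cdot\mathbb E_\xi[\xi G(T\mathbf y)]\big]+O(\varepsilon^2). \tag{A-2}
$$

By mollification, (A-2) holds for every Lipschitz $v$.

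*Step 2: Proof of (4.5).* For $G_0$, the inner expectation in (A-2) is $z_i(y)$. Since $\mathbb E\gamma=0$, we may subtract $\bar z_i(x)$ and use (4.4). For $G_2$, we use (A-1). In both cases (A-2) is $O(\varepsilon^2+\varepsilon\omega)$.

Now $\mathbb EG_0(\mathbf y_0)=P_iV_{i+1}(x)$ and $V_i(x)=\mathbb EG_0(T\mathbf y)+\bar S_i(x)$. This proves the first relation. For the second, (4.3) gives

$$
v_i(y)-v_i(y')=\mathbb E_\xi\Delta+O\big(\varepsilon^2\langle\boldsymbol\eta\rangle+\varepsilon(\operatorname{Var}_\xi\Delta)^{1/2}\big).
$$

Squaring and averaging yields $Q_i(x)\le\mathbb EG_2(T\mathbf y)-\omega^2+C(\varepsilon^2+\varepsilon\omega)$. It remains to note that $\mathbb EG_2(\mathbf y_0)=P_iQ_{i+1}(x)$.

*Step 3: Proof of (4.6).* Let $x\in\mathcal B_3$, and let $\Sigma$ be the constant $2d\times d$ matrix with both blocks equal to $\sigma$. Put $\mathcal ZG=\mathbb E[\xi G(\cdot+\Sigma\xi)]$ and $\bar G=\mathbb EG(\cdot+\boldsymbol\eta)$.

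We have $|T\mathbf y-\mathbf y-\Sigma\xi|\le C\varepsilon\langle\boldsymbol\eta\rangle\langle\xi\rangle$. For $G\in\{G_1,G_2\}$, (A-1) therefore gives $\mathbb E|\mathcal ZG(\mathbf y)|\le C(\varepsilon+\omega)$. By (2.1),

$$
|\mathcal Z\bar G((x,x)+\mathbf a)|\le C\langle\mathbf a\rangle^C(\varepsilon+\omega),\qquad \mathbf a\in\mathbb R^{2d}. \tag{A-3}
$$

The Fourier symbol of $\mathcal Z$ is $\mathrm iA(\Sigma^\top k)\Sigma^\top k$, where

$$
A(\theta)=\int_0^1\mathbb E\big[\xi\xi^\top e^{\mathrm i\lambda\theta\cdot\xi}\big]\,d\lambda,\qquad \|A(\theta)-I\|\le|\theta|\,\mathbb E|\xi|^3 .
$$

Recall that $|\sigma|\le4L/\Lambda$. Fix $\Lambda$ so large that $\|A(\Sigma^\top k)-I\|\le1/2$ for $|k|\le2$, for both schemes.

The Fourier transform of $\Phi$ vanishes for $|k|>\sqrt2$. Multiply $(\mathrm ik)^{\otimes n}A(\Sigma^\top k)^{-1}$ by a smooth cutoff that equals $1$ for $|k|\le\sqrt2$ and vanishes for $|k|\ge2$. The product is the Fourier transform of a Schwartz function $\psi_n$ with uniformly bounded seminorms, and

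$$
D^n(\Sigma^\top D\bar G)=\psi_n*\mathcal Z\bar G .
$$

Indeed, this identity holds for the kernel $\Phi(-\cdot)$ by Fourier transformation, and we then convolve it with $G$. Hence $D^n(\Sigma^\top D\bar G)$ also satisfies the bound (A-3) for $0\le n\le3$.

Finally, $Q_{i+1}(y)=\bar G_2(y,y)$ and $\bar G_1(y,y')=V_{i+1}(y)-V_{i+1}(y')$. The first identity gives (4.6) for $Q_{i+1}$. The second gives it for $V_{i+1}$, on taking the $n\ge1$ extra derivatives in $y$ alone. ∎

### A.3 Proof of Proposition 4.4

(a) Estimate (4.6) at level $i+1$, with $n=1$, gives

$$
|D\Psi(x+\sigma\Theta)-D\Psi(x)|+|\Psi(x+\sigma\Theta)-\Psi(x)-\Theta\cdot\sigma^\top D\Psi(x)|\le C\langle\Theta\rangle^C\Omega .
$$

Since $\Psi$ is Lipschitz, (4.8) follows. For (4.7), write

$$
\Psi(x^+)=\Psi(x+\sigma\Theta)+D\Psi(x+\sigma\Theta)\cdot r+O(|r|^2).
$$

Replace $D\Psi(x+\sigma\Theta)$ by $D\Psi(x)$, take expectations, and use $\Omega\ge\varepsilon$.

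(b) By (4.2), part (a) applies to $x^+=T_{i+1}T_ix$ with $\Theta=\xi_i+\xi_{i+1}$ and $\varrho=1$. Slow variation gives

$$
P_i\omega_{i+1}(x)\le C\omega_{i+1}(x),\qquad P_i(\omega_{i+1}^2)(x)\ge c\,\omega_{i+1}(x)^2 .
$$

Applying (4.5) twice proves (4.10). It also gives

$$
V_i(x)=\mathcal AV_{i+2}+\bar S_i(x)+P_i\bar S_{i+1}(x)+O(\varepsilon\Omega).
$$

It remains to identify the sources. By (4.5) and (4.6),

$$
\bar z_{i+1}(x+a)=\mathbb E[\xi_{i+1}V_{i+2}(x+a+\sigma\xi_{i+1})]+O(\varepsilon\langle a\rangle)=\sigma^\top DV_{i+2}(x)+O(\langle a\rangle^C\Omega).
$$

By (4.3), $\mathbb E[\xi_i\bar S_{i+1}(T_ix)]=O(\varepsilon)$. Thus (4.5) and (4.8) give

$$
\bar z_i(x)=\mathbb E[\xi_iV_{i+2}(T_{i+1}T_ix)]+O(\varepsilon)=\sigma^\top DV_{i+2}(x)+O(\Omega).
$$

For $k=i,i+1$, (4.2), (4.4) and slow variation give

$$
\bar S_k(x+a)=F_k\big(x,V_{k+1}(x),\bar z_k(x+a)\big)+O(\varepsilon\langle a\rangle^C\Omega).
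$$

Take $a=0$ for $k=i$, and average over $a=T_ix-x$ for $k=i+1$. This proves (4.9). ∎

## Appendix B. Fisher Information and the Quadrature Defect

### B.1 Dissipation estimate

Let $q_t=\mathbb E\phi(\cdot-X_t)$ be the density of $\widetilde X_t$. Put $\varphi_t=\log q_t$ and $H_t=D^2\varphi_t$. By (2.1), $|D^nq_t|\le C_nq_t$. Hence all derivatives of $\varphi_t$ of positive order are bounded.

**Lemma B.1.** $\displaystyle\int_j^{N-1}\mathbb E\big|(H_t\,\sigma_{\lfloor t\rfloor+1})(\widetilde X_t)\big|^2dt\le C.$

**Proof.** The Fisher information $\mathcal I(t)=\int|D\varphi_t|^2q_t$ is continuous and lies in $[0,C]$. For $t\in(i,i+1)$, write $\alpha=\sigma_i(X_i)$ and $\beta=b_i(X_i)$. Evaluate functions at $\widetilde X_t$, and let a colon denote the Frobenius product. With $U=-2\operatorname{Tr}H-|D\varphi|^2$, Itô's formula gives

$$
\mathcal I'=\int U\,\partial_tq=\mathbb E\big[\tfrac12\alpha\alpha^\top:D^2U+\beta\cdot DU\big].
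$$

Let $\mathcal L=\operatorname{Tr}D^2+D\varphi\cdot D$, acting componentwise. Direct differentiation gives

$$
DU=-2\mathcal LD\varphi,\qquad D^2U=-2\mathcal LH-2H^2 .
$$

Put $\kappa=D\varphi(\widetilde X_t)-D\log\phi(\eta)$. This vector and its $\eta$-derivatives are bounded, and $\mathbb E[\kappa\mid\widetilde X_t]=0$. Integration by parts in $\eta$ gives $\mathbb E_\eta\mathcal LG=\mathbb E_\eta[\kappa\cdot DG]$ for $G$ with bounded first and second derivatives. Consequently,

$$
\mathcal I'=-\mathbb E|H\alpha|^2-\sum_n\mathbb E\big[\kappa_n\,\alpha\alpha^\top:\partial_nH\big]-2\,\mathbb E[\beta\cdot H\kappa].
$$

In the last two terms we may subtract any function of $\widetilde X_t$ from $\alpha\alpha^\top$ and from $\beta$. Subtracting $b_i(\widetilde X_t)$ shows that the last term is $O(\varepsilon^2)$.

For the middle term, let $\delta=\alpha-\sigma_{i+1}(\widetilde X_t)$. Then $|\delta|\le C\varepsilon\varrho_t$, $|D_\eta\delta|\le C\varepsilon$, and

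$$
\alpha\alpha^\top-\sigma_{i+1}\sigma_{i+1}^\top=\delta\alpha^\top+\alpha\delta^\top-\delta\delta^\top .
$$

The quadratic part contributes $O(\varepsilon^2)$. Since $\alpha$ does not depend on $\eta$, another integration by parts bounds the linear part:

$$
\big|\mathbb E[\kappa_n\delta:\partial_n(H\alpha)]\big|=\big|\mathbb E[\phi^{-1}\partial_{\eta_n}(\phi\kappa_n\delta):H\alpha]\big|\le C\varepsilon\big(\mathbb E|H\alpha|^2\big)^{1/2}.
$$

Thus $\mathcal I'\le-\frac12\mathbb E|H\alpha|^2+C\varepsilon^2$. Integrate in time, using $N\varepsilon^2=T$ and $\mathbb E|H\delta|^2\le C\varepsilon^2$. ∎

### B.2 Proof of Proposition 4.5

By Lemma B.1 and Fubini's theorem, there is $\tau\in[0,1)$ for which the numbers

$$
J_i=\varepsilon+\|H_{i+\tau}\,\sigma_{i+1}\|_i
$$

satisfy $\sum_iJ_i^2\le C$. Fix $i$, omit the time $i+\tau$ from $q,\varphi,H$, and write $\sigma=\sigma_{i+1}(\cdot)$.

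By (3.1), the moments of $\xi_i+\xi_{i+1}$ and $\sqrt2\zeta$ agree up to order three. For $\theta\in\mathbb R^d$ and $\lambda\in[0,1]$, define

$$
a(x)=\sigma(x)\theta,\qquad B_n(x)=D^n\Psi(x+\lambda a(x))\big[a(x)^{\otimes n}\big],\qquad n=2,3,4 .
$$

Taylor's formula expresses $K_i\Psi$ as a difference of two integrals of $B_4$. In them, $\lambda$ has weight $(1-\lambda)^3/6$, and $\theta$ has the law of $\xi_i+\xi_{i+1}$ or of $\sqrt2\zeta$. It therefore suffices to estimate $B_4$, with constants that may grow polynomially in $|\theta|$.

On $\mathcal B_3$, (4.6) and $|Da|\le C\varepsilon$ give

$$
|B_n|\le C\Omega_i\quad(n=2,3,4),\qquad a\cdot DB_n=B_{n+1}+O(\varepsilon\Omega_i)\quad(n=2,3).
$$

For the second relation, note that each error term contains a derivative of $\Psi$ of order two to four, with at least one argument equal to $a$. The first relation proves the pointwise bound on $K_i\Psi$.

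Put $\widetilde w=\chi^2w$ and $s=a\cdot D\varphi$. The function $s$ is bounded on $\mathcal B_3$, and $|a\cdot Ds|\le C(|H\sigma|+\varepsilon)$ there. Two integrations by parts give

$$
\begin{aligned}
\int\widetilde wB_4\,q&=-\int B_3\,(a\cdot D\widetilde w+\widetilde ws)\,q+O\Big(\varepsilon\int|\widetilde w|\Omega_i\,q\Big),\\
\int\widetilde wsB_3\,q&=-\int B_2\big(s\,a\cdot D\widetilde w+\widetilde w\,(a\cdot Ds+s^2)\big)\,q+O\Big(\varepsilon\int|\widetilde w|\Omega_i\,q\Big).
\end{aligned}
$$

Therefore

$$
\Big|\int\widetilde wB_4\,q\Big|\le C\int\chi\Omega_i\Big(\chi|\sigma^\top Dw|+|w|\big(\varepsilon+|H\sigma|+\chi s^2\big)\Big)q. \tag{B-1}
$$

It remains to bound $\chi s^2$. Since $sq=a\cdot Dq$ and $|\operatorname{div}(\chi^2a)|\le C\varepsilon\chi$,

$$
\int\chi^2s^4q=-\int\big(3\chi^2s^2\,a\cdot Ds+s^3\operatorname{div}(\chi^2a)\big)q\le C\int\chi s^2\big(|H\sigma|+\varepsilon\big)q .
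$$

Hence $\|\chi s^2\|_i\le CJ_i$. The Cauchy–Schwarz inequality in (B-1) now gives (4.11). ∎
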